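\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\dia}{\Diamond}
\newcommand{\op}{\heartsuit}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lang}{\mathcal{L}_{\sharp}}
\newcommand{\Klog}{\mathbf{K}}
\newcommand{\Blog}{\mathbf{B}}
\newcommand{\Bfx}{\mathbf{B}^{\circ}_{\sharp}}
\newcommand{\Kfx}{\mathbf{K}^{\circ}_{\sharp}}
\newcommand{\At}{\mathit{At}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
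\newcommand{\mstart}{\mathsf{start}}
\newcommand{\mnext}{\mathsf{next}}
\newcommand{\mwrite}{\mathsf{write}}
\newcommand{\mquery}{\mathsf{query}}
\newcommand{\mend}{\mathit{end}}

\begin{document}

\title{Tight Exponential Bounds for Axiomatizing\\ Flat Modal Fixpoint Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flat fixpoint language $\Lang(\Ga)$ extends modal logic with a connective
for the least fixpoint of each formula $\ga(x,\vec p)$ in a set $\Ga$.
Santocanale and Venema axiomatized its validities with finitely many rules per
connective, and conjectured that the size of the axiomatization can be made
singly exponential in that of $\ga$. We prove the conjecture and a matching
worst-case lower bound.

First, one axiom and one rule per connective suffice. If $n$ modal subformulas
of $\ga$, in negation normal form, contain $x$, then the rule has $2^n$
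variables besides $\vec p$, and its length is $O(4^n|\ga|^4)$. Apart from the
bound on length, the result holds over every monotone coalgebraic base logic
with a one-step projection property. This covers all flat extensions of graded
modal logic and of probabilistic modal logic with linear inequalities.

Second, exponentially many variables can be necessary, already for one
modality, reachability and one fixpoint constant. For each $m\geq3$ there is
such a language, with $n=m+1$, for which every sound and complete calculus of
schematic axioms and rules in that language has a member with at least
$\frac1m\binom{m}{\lfloor m/2\rfloor}$ variables. The same bound holds for a
constant defined by a formula of length $O(m)$.

\smallskip\noindent
{\bf Keywords.} fixpoint logic, modal logic, axiomatization, completeness,
lower bound, admissible rule, coalgebra
\end{abstract}

\section{Introduction}

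Let $\ga(x,\vec p)$ be a modal formula that is positive in $x$. It determines
a connective $\sharp_\ga$, with the meaning
\[
\sharp_\ga(\vec\phi)\equiv\mu x.\ga(x,\vec\phi).
\]
For instance, $p\lor\dia x$ yields the reachability modality $\dia^*p$, while
$p\lor(q\land\dia x)$ and $p\lor(q\land\Box x)$ yield the until operators of
CTL. Adding the connectives $\sharp_\ga$, $\ga\in\Ga$, to polymodal logic
gives the \emph{flat modal fixpoint language} $\Lang(\Ga)$. This is a fragment
of the modal $\mu$-calculus, for which Kozen's axiom system~\cite{kozen} is
complete by a theorem of Walukiewicz~\cite{walukiewicz}. A proof in that system
may leave the fragment, however, so axiomatizing $\Lang(\Ga)$ is a separate
problem.

The problem was solved by Santocanale \& Venema~\cite{sv}. They first consider
the system $\Klog_\sharp(\Ga)$, which adds to the basic modal logic $\Klog$ the
Kozen--Park axiom and rule
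\[
\ga(\sharp_\ga(\vec p),\vec p)\to\sharp_\ga(\vec p),
\qquad\qquad
\frac{\ga(y,\vec p)\to y}{\sharp_\ga(\vec p)\to y},
\]
and prove it complete when every $\ga$ is \emph{untied}. Their main theorem
provides, for arbitrary $\Ga$, a complete system $\Klog^+_\sharp(\Ga)$ with
finitely many axioms and rules per connective. This system is very large. The
number of its rules is exponential in the size of a normal form of $\ga$, and
passing to the normal form may cost at least another exponential. At the end of
Section~3 of the arXiv version of~\cite{sv} they conjecture that a single
exponential is enough. They give no lower bound, and leave open whether the
linear-size system $\Klog_\sharp(\Ga)$ is always complete.

\medskip

In this paper we determine how large the axiomatizations have to be in the
worst case. The relevant parameter is the \emph{width} of $\ga$: the number of
distinct subformulas of its negation normal form that begin with a modal
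operator and contain $x$. Our first main result, Theorem~\ref{t:sc} with
Corollary~\ref{c:size}, proves the conjecture. For every $\Ga$,
\begin{center}
a connective of width $n$ needs only its fixpoint axiom and one rule,\\
with $2^n$ auxiliary variables and of length $O(4^n|\ga|^4)$.
\end{center}
The resulting system is also complete for global consequence from finitely many
assumptions. Moreover, the proof uses only one special property of Kripke
semantics, which we call \emph{having projections}. Linear-time logic, graded
modal logic, and probabilistic modal logic with linear inequalities share this
property. Hence every flat extension of these logics is axiomatized, over the
base logic, by one axiom and one rule per connective. In this generality we
bound the number of variables of the rule, but not its length.

Our second main result, Theorem~\ref{t:lb}, shows that the exponential cannot
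be removed. For each $m\ge3$ we give a monomodal formula $\ga_m(x)$ of width
$m+1$ such that, for $\Ga_m=\{p\lor\dia x,\ga_m\}$,
\begin{center}
every axiomatization of $\Lang(\Ga_m)$ has an axiom or rule\\
with at least $\frac1m\binom{m}{\lfloor m/2\rfloor}$ variables.
\end{center}
Here an axiomatization is any set, finite or not, of schematic axioms and rules
in the language $\Lang(\Ga_m)$, without side conditions, whose theorems are the
valid formulas. Its rules need only be admissible. The bound also holds for a
variant of $\ga_m$ of length $O(m)$. Thus the worst-case number of auxiliary
variables is $2^{n-O(\log n)}$, and the worst-case size is
$2^{\Theta(|\ga|)}$. As a by-product, no system whose rules have a fixed number
of auxiliary variables, such as that of Kozen and Park, is complete for all
$\Ga$.

\medskip

Both results have the same explanation. The approximants of $\sharp_\ga$ may
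make various sets of subformulas of $\ga$ true together, and an inductive
invariant has to record which sets are possible. Our rule does so with one
variable for each set. For the lower bound we use long chains, each of which
transports a pattern of $m$ bits that the formulas of a given derivation cannot
read. All they can see in the middle of a chain is a set of candidate patterns.
There are doubly exponentially many such sets, so a rule with few variables
confuses two of them. Splicing two chains then shows that the rule is sound for
an unintended interpretation of the fixpoint.

We turn to the relation with earlier work. Schr\"oder \& Venema~\cite{schv}
prove completeness of the Kozen--Park system over coalgebraic base logics,
under a restriction on $\ga$ that stems from their adjointness theorem for
operators of uniform modal depth. We put no restriction on $\ga$, but we ask
more of the base logic; for example, we do not treat monotone neighbourhood
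logic or coalition logic. Enqvist~\cite{enqvist} proves the Kozen--Park system
complete for disjunctive connectives in the presence of converse.

The idea of turning the subset construction of Arnold \&
Niwi\'nski~\cite{an} into a rule is that of~\cite{sv}. We save by never
computing a normal form. Projections are a one-step version of bisimulation
quantifiers, and are related to the disjunctive bases of~\cite{ev}. Our model
construction applies induction to disjunctions of atoms, as in~\cite{kp,eh}. It
treats eventualities in turn by means of a focus, as
in~\cite{ls,enqvist,mv}; compare also the breakpoint construction of~\cite{mh}.
Merging two of many colours is a familiar way of bounding the number of
variables in axioms from below, in the tradition of Monk~\cite{monk};
see~\cite{hkkm} for modal examples. To reach all admissible rules we use a
substitution defined by cases, in the manner of the L\"owenheim substitutions
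of unification theory~\cite{ghilardi}.

\paragraph{Overview of the paper.}
Section~\ref{s:prel} fixes the languages and the notion of a calculus.
Section~\ref{s:ax} constructs the axiomatization. In Section~\ref{s:main} we
state the two main theorems and prove soundness. Completeness is proved in
Section~\ref{s:compl}, and the lower bound in Section~\ref{s:lb}, which can be
read independently of Section~\ref{s:compl}.

\section{Preliminaries}\label{s:prel}

We describe base logics coalgebraically, so that one proof serves for all of
them. A reader interested only in Kripke frames may keep the first item of
Example~\ref{ex:base} in mind.

\subsection*{Base logics}

\begin{definition}
A \emph{base logic} consists of a functor $F$ on sets and a set $\Lambda$ of
\emph{modalities} of finite arity. For each $r$-ary $\op\in\Lambda$ and each
set $U$ we are given a relation $\kappa\models\op(X_1,\dots,X_r)$ between
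elements $\kappa\in FU$ and subsets $X_j\subseteq U$. It is required to be
\emph{monotone} in each $X_j$, and \emph{natural}: for $f:U\to U'$,
\[
\kappa\models\op(f^{-1}X'_1,\dots,f^{-1}X'_r)
\quad\text{iff}\quad
Ff(\kappa)\models\op(X'_1,\dots,X'_r).
\]
\end{definition}

An \emph{operator} is a modality $\op$ or its dual
$\neg\op(\neg\,\cdot,\dots,\neg\,\cdot)$. Duals are monotone and natural too.
Hence, for every operator $\op$,
\begin{equation}\label{eq:push}
\text{if }\kappa\models\op(\vec X)\text{ and }f[X_j]\subseteq X'_j
\text{ for all }j,\text{ then }Ff(\kappa)\models\op(\vec X').
\end{equation}
A \emph{one-step formula} is a Boolean combination of formulas $\op(\vec\beta)$
in which the $\beta_j$ are propositional. Once its variables are interpreted as
subsets of $U$, it is true or false at each $\kappa\in FU$.

\begin{example}\label{ex:base}
\begin{enumerate}
\item \emph{Kripke semantics}: $FU=\mathcal P(U)^I$ for a finite set $I$ of
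actions, with $\kappa\models\dia_iX$ iff $\kappa_i\cap X\neq\emptyset$. The
dual of $\dia_i$ is $\Box_i$. Allowing only nonempty $\kappa_i$ gives
\emph{serial} Kripke semantics.
\item \emph{Linear time}: $FU=U$, with $\kappa\models{\bigcirc}X$ iff
$\kappa\in X$.
\item \emph{Graded modal logic}~\cite{fine}: $FU=(\mathbb N\cup\{\infty\})^U$,
with $\kappa\models\dia_{>k}X$ iff $\sum_{c\in X}\kappa(c)>k$. The map $Ff$
sums over the fibres of $f$. This semantics has the same satisfiable flat
fixpoint formulas as counting successors in Kripke frames
\cite[Lemma~2.4]{schv}.
\item \emph{Probabilistic modal logic with linear inequalities}~\cite{fh}: $FU$
is the set of discrete probability distributions on $U$. For rationals $a_0$
and $a_1,\dots,a_r\geq0$ there is a modality expressing
$\sum_j a_j\kappa(X_j)\geq a_0$.
\end{enumerate}
\end{example}

\subsection*{Flat fixpoint logics}

Let $\Ga$ be a nonempty set of fixpoint-free formulas $\ga(x,\vec p)$ in which
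every occurrence of $x$ is under an even number of negations. The language
$\Lang(\Ga)$ is given by
\[
\phi::=p\mid\bot\mid\neg\phi\mid\phi\land\phi\mid\op(\vec\phi)\mid
\sharp_\ga(\vec\phi)\qquad(\op\in\Lambda,\ \ga\in\Ga).
\]
We write $|\phi|$ for the length of $\phi$, a variable counting as one symbol.

A \emph{model} is a set $W$ of states with a map $\xi:W\to FW$ and a valuation.
Truth sets $\|\phi\|$ are defined as usual: $s$ satisfies $\op(\vec\phi)$ iff
$\xi(s)\models\op(\|\phi_1\|,\dots,\|\phi_r\|)$, and
$\|\sharp_\ga(\vec\phi)\|$ is the least prefixpoint of $X\mapsto\ga(X)$. Here
$\psi(X)$ denotes the truth set of $\psi$ when $x$ is interpreted as $X$ and
each $p_j$ as $\|\phi_j\|$. We write $\Theta\models\phi$ if $\phi$ is true
throughout every model throughout which all members of $\Theta$ are true. If
$\emptyset\models\phi$, then $\phi$ is \emph{valid}.

\subsection*{Calculi}

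\begin{definition}\label{d:calc}
A \emph{rule} is an expression $\chi_1,\dots,\chi_r/\chi_0$, where the $\chi_j$
are formulas; it is an \emph{axiom} if $r=0$. A \emph{calculus} is a set of
rules. A \emph{derivation from $\Theta$} is a finite sequence of formulas, each
of which is in $\Theta$ or follows from earlier ones by a substitution instance
of a rule. An \emph{axiomatization} of $\Lang(\Ga)$ is a calculus in this
language in which exactly the valid formulas are derivable from $\emptyset$.
\end{definition}

The theorems of a calculus are closed under substitution, so a separate
substitution rule would add none.

A \emph{base calculus} $\Blog$ is a calculus in the fixpoint-free language with
three properties: its rules preserve truth throughout any model; it derives all
valid fixpoint-free formulas; and modus ponens and the congruence rules for the
modalities are derivable in it. One always exists, since all valid
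fixpoint-free formulas may be taken as axioms. For Kripke semantics we take the
usual finite presentation of $\Klog$.

\section{The axiomatization $\Bfx(\Ga)$}\label{s:ax}

Fix $\ga\in\Ga$. After some preprocessing, we cut $\ga$ into layers of modal
depth one, project conjunctions of layers, and assemble the projections into a
rule.

\subsection*{Preprocessing $\ga$}

Pushing negations inward, we write $\ga$ as a formula built from $x$ and from
formulas without $x$, by means of $\land$, $\lor$ and operators. The length
grows by at most a constant factor.

Next let $\ga_0$ result from $\ga$ by putting $\bot$ for each occurrence of $x$
that is not under an operator. Then
$\ga_0(X)\subseteq\ga(X)\subseteq X\cup\ga_0(X)$, so the two formulas have the
same prefixpoints. We may therefore use $\ga_0$ as the definition of
$\sharp_\ga$. From now on $\ga$ is assumed to be of this form.

\subsection*{Step 1: cutting $\ga$ into layers}

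\begin{definition}
The \emph{components} of $\ga$ are $\ga$ itself and the immediate constituents,
with respect to $\land$, $\lor$ and operators, of every component that contains
$x$. Let $Z$ be the set of components that contain $x$ and have the form
$\op(\vec\psi)$ for an operator $\op$. Let $J$ be the set of the arguments
$\psi_j$ of members of $Z$. The \emph{width} of $\ga$ is $n=|Z|$.

For a component $\psi$ and $T\subseteq Z$ we define a formula
$\psi\langle T\rangle$ without $x$:
\begin{itemize}
\item $\psi\langle T\rangle=\psi$ if $\psi$ does not contain $x$;
\item for $z\in Z$, $z\langle T\rangle$ is $\top$ if $z\in T$, and $\bot$
otherwise;
\item $\langle T\rangle$ commutes with $\land$ and $\lor$, and
$x\langle T\rangle=\ga\langle T\rangle$.
\end{itemize}
\end{definition}

The last clause is not circular, because $\ga$ is a lattice combination of
members of $Z$ and formulas without $x$.

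\begin{lemma}\label{l:layer}
Fix a model and an interpretation of $\vec p$. For a set $X$ of states put
$T_X(s)=\{z\in Z\mid s\in z(X)\}$.
\begin{enumerate}
\item If $T\subseteq T'$, then $\psi\langle T\rangle$ implies
$\psi\langle T'\rangle$.
\item $s\in\ga(X)$ iff $s$ satisfies $\ga\langle T_X(s)\rangle$.
\item If $X=\ga(X)$ and $\psi$ is a component, then $s\in\psi(X)$ iff $s$
satisfies $\psi\langle T_X(s)\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 follow directly from the definition. Part 3 is an induction on
$\psi$, in which the case $\psi=x$ is part 2.
\end{proof}

\subsection*{Step 2: projecting conjunctions}

In this step $J$ may be any finite set of variables, and $S$ any finite set of
formulas $\op(\vec v)$, with $\op$ an operator and $\vec v$ from $J$. Suppose
that each point is offered some subsets of $J$ that it may make true. We want
to express that $\bigwedge S$ can be satisfied by splitting points into copies
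and letting each copy choose one of these subsets.

\begin{definition}\label{d:proj}
Let $\DD$ be the set of nonempty downward closed families of subsets of $J$. A
\emph{menu} on a set $U$ is a map $D:U\to\DD$. Put
\[
U_D=\{(c,\Psi)\mid c\in U,\ \Psi\in D(c)\},
\]
and let $\pi:U_D\to U$ be the first projection. On $U_D$ interpret $v\in J$ as
$\{(c,\Psi)\mid v\in\Psi\}$. Call $\kappa\in FU$ \emph{liftable} if
$\kappa=F\pi(\kappa')$ for some $\kappa'\in F(U_D)$ satisfying $\bigwedge S$.

Take a variable $u_\Psi$ for each $\Psi\subseteq J$, and interpret it on $U$ as
$\{c\mid\Psi\in D(c)\}$. A \emph{projection} of $S$ is a one-step formula
$\eps_S$ in these variables which, for every finite $U$ and every menu on $U$,
is true at exactly the liftable elements of $FU$. The base logic \emph{has
projections} if every $S$ has one.
\end{definition}

Since $c\mapsto(c,\emptyset)$ is a section of $\pi$, we can and do take
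$\eps_\emptyset=\top$.

\begin{proposition}\label{p:proj}
All base logics of Example~\ref{ex:base} have projections. For Kripke
semantics, serial or not, put $S_i=\{v\mid\Box_iv\in S\}$. Then one may take
\begin{equation}\label{eq:kproj}
\eps_S=\bigwedge_{i:\,S_i\neq\emptyset}\Box_iu_{S_i}\ \land
\bigwedge_{\dia_iv\in S}\dia_iu_{S_i\cup\{v\}}.
\end{equation}
\end{proposition}

\begin{proof}
In Kripke semantics a liftable $\kappa$ satisfies \eqref{eq:kproj}, because
each $D(c)$ is downward closed. Conversely, if $\kappa$ satisfies
\eqref{eq:kproj}, then it is lifted by
$\kappa'_i=\{(c,\Psi)\in U_D\mid c\in\kappa_i,\ S_i\subseteq\Psi\}$. For linear
time take ${\bigcirc}u_\Psi$, where $\Psi$ is the set of variables in $S$.

For the graded and probabilistic cases, give $\DD$ the identity menu. We claim
that $\kappa\in FU$ is liftable iff $FD(\kappa)\in F\DD$ is. A lifting of
$\kappa$ is sent to a lifting of $FD(\kappa)$ by the map
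$(c,\Psi)\mapsto(D(c),\Psi)$. Conversely, let $\kappa''$ lift $FD(\kappa)$. For
each $E\in\DD$, the finite families $(\kappa(c))_{D(c)=E}$ and
$(\kappa''(E,\Psi))_{\Psi\in E}$ have the same sum. They are therefore the row
and column sums of a matrix. Indeed, if the sum is finite, the matrix can be
filled greedily. If it is infinite, choose a row and a column with prescribed
sum $\infty$, put $\infty$ where they cross, and put the other prescribed sums
in the remaining cells of this row and column. Together these matrices form an
element $\kappa'\in F(U_D)$ with images $\kappa$ and $\kappa''$. By naturality
it satisfies $\bigwedge S$, which proves the claim.

Every subset of $\DD$ is a Boolean combination of the $u_\Psi$. So it remains
to define the set of liftable elements of $F\DD$ by modalities applied to
subsets of $\DD$.

In the graded case let $k$ exceed all grades in $S$. The truth of $\bigwedge S$
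depends only on multiplicities truncated at $k$. If a multiplicity of at least
$k2^{|J|}$ is split among the members of some $E\in\DD$, then the possible
truncated results are exactly the vectors in $\{0,\dots,k\}^E$ having an entry
$k$. Thus liftability depends only on multiplicities truncated at $k2^{|J|}$,
and graded modalities can describe these.

In the probabilistic case, $\bigwedge S$ is a system of strict and weak
rational linear inequalities. By Fourier--Motzkin elimination, the set of
liftable distributions is defined by such a system too. Negative coefficients
are removed using $\kappa(X)=1-\kappa(\DD\setminus X)$.
\end{proof}

\subsection*{Step 3: assembling the rule}

Assume that the base logic has projections. Treating the members of $J$ as
variables, we obtain a projection $\eps_S$ for each $S\subseteq Z$. Take a new
variable $y_S$ for each $S\subseteq Z$, and for $\Psi\subseteq J$ put
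\[
Y_\Psi=\bigvee_{T\subseteq Z}\Big(y_T\land\bigwedge_{\psi\in\Psi}
\psi\langle T\rangle\Big).
\]
Let $\eps_S(\vec Y)$ be the result of substituting $Y_\Psi$ for each $u_\Psi$
in $\eps_S$. Let $z^\sharp$ be the result of substituting $\sharp_\ga(\vec p)$
for $x$ in $z$.

\begin{definition}\label{d:ax}
The calculus $\Bfx(\Ga)$ extends a base calculus $\Blog$ with the following
axiom and rule for each $\ga\in\Ga$:
\begin{gather}
\sharp_\ga(\vec p)\leftrightarrow\ga(\sharp_\ga(\vec p),\vec p),
\tag{$A_\ga$}\label{ax}\\[2mm]
\frac{\{\,\eps_S(\vec Y)\to y_S\mid S\subseteq Z\,\}}
{\bigwedge_{S\subseteq Z}\big(\bigwedge_{z\in S}z^\sharp\to y_S\big)}.
\tag{$R_\ga$}\label{rule}
\end{gather}
For Kripke semantics, with $\Blog=\Klog$ and the projections \eqref{eq:kproj},
we write $\Kfx(\Ga)$.
\end{definition}

\begin{example}
For $\ga=p\lor\dia x$ we have $Z=\{\dia x\}$. Up to equivalence,
$x\langle\emptyset\rangle$ is $p$ and $x\langle Z\rangle$ is $\top$. The
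premise for $S=\emptyset$ says that $y_\emptyset$ is true. What remains of the
rule infers $\dia\dia^*p\to y_Z$ from $\dia(p\lor y_Z)\to y_Z$.
\end{example}

\section{Soundness, Completeness and Optimality}\label{s:main}

We can now state the two main results.

\begin{theorem}\label{t:sc}
Let $\Blog$ be a base calculus for a base logic with projections, and let $\Ga$
be arbitrary. For every finite $\Theta\cup\{\phi\}\subseteq\Lang(\Ga)$, the
formula $\phi$ is derivable from $\Theta$ in $\Bfx(\Ga)$ iff
$\Theta\models\phi$.
\end{theorem}

\begin{corollary}\label{c:size}
For Kripke semantics and every $\Ga$, the calculus $\Kfx(\Ga)$ is an
axiomatization of $\Lang(\Ga)$. If $\ga$ has width $n$, then \eqref{rule} has
$2^n$ variables besides $\vec p$, and \eqref{ax} and \eqref{rule} have total
length $O(4^n|\ga|^4)$. They can be computed in time $2^{O(|\ga|)}$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{t:sc} and
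Proposition~\ref{p:proj}. Each $\psi\langle T\rangle$ has length $O(|\ga|^2)$,
and $|J|\le n\le|\ga|$. So each $Y_\Psi$ has length $O(2^n|\ga|^3)$. There are
$2^n$ premises, and by \eqref{eq:kproj} each contains at most $n$ formulas
$Y_\Psi$. The conclusion and the axiom are within the same bound. All of these
formulas are written down directly from $\ga$.
\end{proof}

\begin{theorem}\label{t:lb}
Consider monomodal Kripke semantics. For every $m\geq3$ there are formulas
$\ga_m(x)$ of width $m+1$ and $\ga'_m(x)$ of length $O(m)$ with the following
property. If $\Ga$ is $\{p\lor\dia x,\ga_m\}$ or $\{p\lor\dia x,\ga'_m\}$, then
every axiomatization of $\Lang(\Ga)$, in the sense of Definition~\ref{d:calc},
contains an axiom or rule with at least
$\frac1m\binom m{\lfloor m/2\rfloor}$ distinct variables.
\end{theorem}

The bound is of order $2^m/m^{3/2}$. For $m=6$ it exceeds $3$, so the
Kozen--Park system, which can be presented with at most three variables per
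rule, is already incomplete there.

We prove the soundness half of Theorem~\ref{t:sc} here. The other half and
Theorem~\ref{t:lb} occupy the next two sections.

\begin{proposition}\label{p:sound}
Every rule of $\Bfx(\Ga)$ preserves truth throughout any model.
\end{proposition}

\begin{proof}
Only \eqref{rule} needs an argument. Since the valuation is arbitrary, we need
not consider substitution instances. Let the premises be true throughout a
model. Define $X_\alpha=\bigcup_{\beta<\alpha}\ga(X_\beta)$; this increasing
sequence reaches the least fixpoint $X$. If $s\in z(X)$, let the \emph{rank} of
$z$ at $s$ be $(\alpha,|z|)$, where $\alpha$ is least with $s\in z(X_\alpha)$.
Order ranks lexicographically.

We have to show that $S\subseteq T_X(s)$ implies that $s$ satisfies $y_S$. For
$S=\emptyset$ this is a premise. For nonempty $S$ we use induction on the
largest rank $\rho$ at $s$ of a member of $S$. For every state $t$ put
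\begin{align*}
T(t)&=\{z\in T_X(t)\mid z\text{ has rank less than }\rho\text{ at }t\},\\
\Psi(t)&=\{\psi\in J\mid t\text{ satisfies }\psi\langle T(t)\rangle\},\\
D(t)&=\{\Psi\subseteq J\mid t\text{ satisfies }Y_\Psi\}.
\end{align*}
By the induction hypothesis, or by the case of the empty set, $t$ satisfies
$y_{T(t)}$. Hence $\Psi(t)\in D(t)$, and $e(t)=(D(t),\Psi(t))$ defines a map
into $\DD_{\mathrm{id}}$.

Let $z=\op(\vec\psi)\in S$ have rank $(\alpha,|z|)$ at $s$. We claim that
$t\in\psi_j(X_\alpha)$ implies $\psi_j\in\Psi(t)$. The formula $\psi_j$ is a
lattice combination of formulas without $x$, of members $z'$ of $Z$ shorter
than $z$, and of $x$. If $t\in z'(X_\alpha)$, then $z'\in T(t)$. If
$t\in X_\alpha$, then $t\in\ga(X_\beta)$ for some $\beta<\alpha$. As
$T_{X_\beta}(t)\subseteq T(t)$, Lemma~\ref{l:layer} then shows that $t$
satisfies $x\langle T(t)\rangle$. The claim follows.

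By the claim and \eqref{eq:push}, $Fe(\xi(s))$ satisfies $\bigwedge S$. So
$FD(\xi(s))$ is liftable and satisfies $\eps_S$. By naturality $s$ satisfies
$\eps_S(\vec Y)$, and the premise for $S$ gives $y_S$.
\end{proof}

\section{A finite model construction}\label{s:compl}

In this section we prove completeness. Assume that $\phi$ is not derivable from
the finite set $\Theta$ in $\Bfx(\Ga)$.

\subsection{Atoms}

Identify formulas whose equivalence is derivable from $\Theta$. This gives a
Boolean algebra on which the modalities are well defined. The members of
$\Theta$ equal $\top$ in it, and $\phi$ does not.

Take $\Theta\cup\{\phi\}$ and add one formula of the form
$\sharp_\ga(\vec p)$. Let $\Sigma$ be the closure of this set under subformulas
and under passing from $\lambda=\sharp_\ga(\vec\phi)$ to
$\ga(\lambda,\vec\phi)$. For such a $\lambda$ we abbreviate
$\psi[\lambda/x,\vec\phi/\vec p]$ to $\psi^\lambda$. The set $\Sigma$ is
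finite, since unfolding $\lambda$ adds only the formulas $\psi^\lambda$ with
$\psi$ a subformula of $\ga$.

Let $\mathcal B$ be the finite Boolean subalgebra generated by $\Sigma$, and
$\At$ its set of atoms. For $b\in\mathcal B$ put
$\hat b=\{B\in\At\mid B\leq b\}$. Say that $\kappa\in F\At$ \emph{matches} an
atom $A$ if, for all $\op(\vec\chi)\in\Sigma$ with $\op\in\Lambda$,
\[
\kappa\models\op(\hat\chi_1,\dots,\hat\chi_r)\quad\text{iff}\quad
A\leq\op(\vec\chi).
\]

\begin{lemma}\label{l:onestep}
Let $\eps$ be a one-step formula, $\vec b$ a tuple from $\mathcal B$, and $A$
an atom with $A\land\eps(\vec b)\neq\bot$. Then some $\kappa\in F\At$ matches
$A$ and satisfies $\eps$ when its variables are interpreted as the $\hat b_j$.
\end{lemma}

\begin{proof}
Let $\eps'$ be the conjunction of $\eps(\vec b)$ with those formulas
$\op(\vec\chi)\in\Sigma$, and negations of such formulas, that lie above $A$.
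Then $\eps'\neq\bot$. We need a $\kappa$ that satisfies $\eps'$ when each
argument $b$ of an outermost modality is read as $\hat b$. Suppose there is
none.

List the atoms as $B_1,\dots,B_k$. Put
$\beta_j=v_j\land\bigwedge_{l<j}\neg v_l$ for $j<k$, and
$\beta_k=\bigwedge_{l<k}\neg v_l$. In $\eps'$ replace each argument $b$ by
$\bigvee\{\beta_j\mid B_j\leq b\}$. In any model the $\beta_j$ partition the
states, and so define a map to $\At$. By naturality, the fixpoint-free formula
just obtained is unsatisfiable. Its negation is therefore derivable in $\Blog$.
Substituting $B_j$ for $v_j$ and using congruence gives $\eps'=\bot$, a
contradiction.
\end{proof}

\subsection{Good pairs}

Fix $\lambda=\sharp_\ga(\vec\phi)\in\Sigma$, and let $Z$ and $J$ be those of
$\ga$. Note that $\psi\langle T\rangle^\lambda\in\mathcal B$ for every
component $\psi$. The next definition singles out the pairs $(A,S)$ for which
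the obligations in $S$ can be met from $A$ in finitely many steps.

\begin{definition}
Let $G_0=\{(A,\emptyset)\mid A\in\At\}$. Obtain $G_{j+1}$ from $G_j$ by adding
every pair $(A,S)\in\At\times\mathcal P(Z)$ that has a \emph{witness} over
$G_j$. A witness is an element $\kappa\in F(G_j)$ such that
\begin{enumerate}
\item the image of $\kappa$ in $F\At$ under the first projection matches $A$;
\item $\kappa\models\op(\tilde\psi_1,\dots,\tilde\psi_r)$ for every
$\op(\vec\psi)\in S$, where
$\tilde\psi=\{(B,T)\in G_j\mid B\leq\psi\langle T\rangle^\lambda\}$.
\end{enumerate}
The sequence stabilizes at a set $G$, whose members are called
\emph{$\lambda$-good}. The \emph{level} of a good pair is the least $j$ for
which it belongs to $G_j$. Finally, put
$S^\lambda(A)=\{z\in Z\mid A\leq z^\lambda\}$.
\end{definition}

The rule \eqref{rule} is used only in the following lemma.

\begin{lemma}\label{l:good}
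For every atom $A$, the pair $(A,S^\lambda(A))$ is $\lambda$-good.
\end{lemma}

\begin{proof}
In \eqref{rule} substitute $\vec\phi$ for $\vec p$, and
$g_S=\bigvee\{A\mid(A,S)\in G\}$ for $y_S$. Then $Y_\Psi$ becomes an element
$b_\Psi\in\mathcal B$. For an atom $B$ we have $B\leq b_\Psi$ iff there is a $T$
with
\begin{equation}\label{eq:choice}
(B,T)\in G\quad\text{and}\quad B\leq\psi\langle T\rangle^\lambda
\text{ for all }\psi\in\Psi.
\end{equation}
Since $G_0\subseteq G$, setting $D(B)=\{\Psi\mid B\leq b_\Psi\}$ defines a menu
on $\At$. Choosing a $T$ as in \eqref{eq:choice} defines a map $f:\At_D\to G$,
$(B,\Psi)\mapsto(B,T)$.

We verify the premise $\eps_S(\vec b)\leq g_S$. As the join of the atoms is
$\top$, it suffices to show that $(A,S)\in G$ whenever
$A\land\eps_S(\vec b)\neq\bot$. Lemma~\ref{l:onestep} gives a $\kappa\in F\At$
that matches $A$ and satisfies $\eps_S$ for the menu $D$. Let $\kappa'$ lift
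$\kappa$. Then $Ff(\kappa')$ is a witness for $(A,S)$ over $G$: condition~1
holds because $f$ preserves first coordinates, and condition~2 follows from
\eqref{eq:push} and \eqref{eq:choice}. Hence $(A,S)\in G$.

The rule now yields $\bigwedge_{z\in S}z^\lambda\leq g_S$ for all $S$. For
$S=S^\lambda(A)$ this gives $A\leq g_S$, as required.
\end{proof}

\subsection{The model}

List the formulas of the form $\sharp_\ga(\vec\phi)$ in $\Sigma$ as
$\lambda_0,\dots,\lambda_{k-1}$, with indices taken modulo $k$. The states of
our model are the triples $(A,i,S)$ such that $(A,S)$ is $\lambda_i$-good. A
variable $p\in\Sigma$ is true at $(A,i,S)$ iff $A\leq p$. For $s=(A,i,S)$ we
put $\xi(s)=F\iota_s(\kappa_s)$, with $\kappa_s$ and $\iota_s$ as follows.
\begin{itemize}
\item If $S\neq\emptyset$, then $(A,S)$ has some level $j+1$. Let $\kappa_s$ be
a witness for it over $G_j$, and let $\iota_s(B,T)=(B,i,T)$ for $(B,T)\in G_j$.
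\item If $S=\emptyset$, let $\kappa_s\in F\At$ match $A$, and let
$\iota_s(B)=(B,i+1,S^{\lambda_{i+1}}(B))$. This is possible by
Lemmas~\ref{l:onestep} and~\ref{l:good}.
\end{itemize}
The states in the range of $\iota_s$ are the \emph{heirs} of $s$. For
$b\in\mathcal B$, let $[b]$ be the set of states whose atom lies below $b$.

\begin{lemma}[Truth Lemma]\label{l:truth}
$\|\chi\|=[\chi]$ for every $\chi\in\Sigma$.
\end{lemma}

\begin{proof}
The map $[\,\cdot\,]$ preserves the Boolean operations. The image of $\xi(s)$
in $F\At$ matches the atom of $s$. So by naturality, for
$\op(\vec\chi)\in\Sigma$,
\begin{equation}\label{eq:hint}
s\in[\op(\vec\chi)]\quad\text{iff}\quad
\xi(s)\models\op([\chi_1],\dots,[\chi_r]).
\end{equation}
In an induction on $\chi$, this leaves only the case
$\chi=\lambda=\lambda_i=\sharp_\ga(\vec\phi)$.

Interpret each $p_j$ as $\|\phi_j\|=[\phi_j]$, and put $L=[\lambda]$ and
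$X=\|\lambda\|$. By \eqref{eq:hint}, $[\psi^\lambda]=\psi(L)$ for every
subformula $\psi$ of $\ga$. By \eqref{ax}, $L$ is then a fixpoint of $\ga$, so
$X\subseteq L$. Also $T_L(s)=S^\lambda(A)$ when $A$ is the atom of $s$. We
prove $L\subseteq X$ by means of two claims.

\medskip\noindent
\emph{Claim 1. If $s=(A,i,S)$, then $S\subseteq T_X(s)$.}

We use induction on the level of $(A,S)$, level $0$ being trivial. Let
$z=\op(\vec\psi)\in S$, so that
$\kappa_s\models\op(\tilde\psi_1,\dots,\tilde\psi_r)$. If
$(B,T)\in\tilde\psi_l$, then the state $t=(B,i,T)$ satisfies
$\psi_l\langle T\rangle$. By the induction hypothesis $T\subseteq T_X(t)$, so
$t\in\psi_l(X)$ by Lemma~\ref{l:layer}. Thus $\iota_s$ maps $\tilde\psi_l$ into
$\psi_l(X)$, and \eqref{eq:push} gives $s\in z(X)$.

\medskip\noindent
\emph{Claim 2. $T_L(s)\subseteq T_X(s)$ for every state $s$.}

Call $s$ \emph{settled} if this inclusion holds. By Claim~1, every state of the
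form $(A,i,S^\lambda(A))$ is settled. Suppose that all heirs of $s$ are
settled. Lemma~\ref{l:layer}, applied to the fixpoints $L$ and $X$, gives
$\iota_s^{-1}\psi(L)\subseteq\iota_s^{-1}\psi(X)$ for every $\psi\in J$. By
naturality and monotonicity, $s$ is settled.

An unsettled state would therefore begin an infinite sequence of unsettled
states, each an heir of its predecessor. Along such a sequence the level
decreases until the third coordinate is empty. At the next step the index
advances by one, say to $l$, and the state has the form
$(B,l,S^{\lambda_l}(B))$. Eventually this happens with $l=i$, and that state is
settled. This contradiction proves the claim.

\medskip
Claim~2 and Lemma~\ref{l:layer} give $L=\ga(L)\subseteq\ga(X)=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sc}]
Soundness follows from Proposition~\ref{p:sound}. If $\phi$ is not derivable
from $\Theta$, build the model above. Every atom lies below every member of
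$\Theta$, and some atom $A$ lies below $\neg\phi$. By Lemma~\ref{l:truth},
$\Theta$ is true throughout the model and $\phi$ fails at $(A,0,\emptyset)$.
\end{proof}

\begin{remark}
At the cost of a longer rule, one can come still closer to the bound of
Theorem~\ref{t:lb}. A witness for $(A,S)$ is a witness for $(A,S')$ whenever
$S'\subseteq S$, so $\{S\mid(A,S)\in G\}$ is downward closed. By
Hansel~\cite{hansel}, there are at most $3^{\binom n{\lfloor n/2\rfloor}}$
downward closed families of subsets of an $n$-element set. Code them by
$2\binom n{\lfloor n/2\rfloor}$ variables. In \eqref{rule}, replace $y_S$ by a
propositional formula saying that the coded family contains $S$. The new rule
is an instance of the old one, and up to provable equivalence it still has the
instance used in Lemma~\ref{l:good}. So Theorem~\ref{t:sc} holds for it as
well. For $\{p\lor\dia x,\ga_m\}$, the least possible number of variables per
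rule is therefore between $N/m$ and $4N$, where
$N=\binom m{\lfloor m/2\rfloor}$.
\end{remark}

\section{A lower bound}\label{s:lb}

In this section we prove Theorem~\ref{t:lb}. All models are monomodal Kripke
models, and $m\geq3$ is fixed. We exhibit a valid formula and a nonstandard
semantics that refutes it. We then show that rules with few variables are sound
for this semantics.

\subsection{The connectives}

Let $\mathsf h_j=\dia^j\top\land\Box^{j+1}\bot$. We use four formulas without
variables as marks:
\[
\mstart=\dia^3\top\land\dia\mathsf h_0,\qquad
\mnext=\dia^3\top\land\neg\dia\mathsf h_0,\qquad
\mwrite=\dia\mathsf h_1,\qquad
\mquery=\dia\mathsf h_2.
\]
Put $\boxdot\phi=\Box(\neg\mnext\lor\phi)$. A \emph{track} is a sequence
$s_0,s_1,\dots$ in which each $s_{j+1}$ is a successor of $s_j$ and satisfies
$\mnext$. Define
\[
\tau_m=\bigwedge_{i<m}(\boxdot^i\neg\mquery\lor\boxdot^ix),\qquad
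\ga_m=\mwrite\lor\boxdot^mx\lor\dia(\mstart\land\tau_m).
\]
For $\ga_m$, the set $Z$ consists of $\boxdot x,\dots,\boxdot^mx$ and the last
disjunct, so the width is $m+1$. Let $\ga'_m$ be defined in the same way from
$\tau'_m$, where
\[
\tau'_1=\neg\mquery\lor x,\qquad
\tau'_{i+1}=(\neg\mquery\lor x)\land\boxdot\tau'_i.
\]
The length of $\ga'_m$ is $O(m)$.

From now on $(\ga,\tau)$ is either $(\ga_m,\tau_m)$ or $(\ga'_m,\tau'_m)$. In
both cases the following holds.
\begin{itemize}
\item[(T)] If a track $s_0,\dots,s_i$ with $i<m$ ends in a $\mquery$-state
outside $X$, then $s_0\notin\tau(X)$. If no state has two successors satisfying
$\mnext$, then every $s_0\notin\tau(X)$ begins such a track.
\end{itemize}
We write $\sharp$ for the constant $\sharp_\ga$, $\dia^*$ for reachability, and
$\Box^*$ for $\neg\dia^*\neg$. Informally, the first two disjuncts of $\ga$
copy a written pattern backward along a track, with period $m$. The third fires
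when the pattern arriving at a start state covers the queried positions.

\subsection{A valid formula}

A \emph{pattern} is a subset of $\{0,\dots,m-1\}$ with $\lfloor m/2\rfloor$
elements. There are $N=\binom m{\lfloor m/2\rfloor}\geq3$ patterns. A
\emph{colour} is a nonempty proper subset of the set of patterns.

We define a finite graph $H$ of \emph{labels}. For each colour $V$ it has a
\emph{waiting block}, with labels $(V,\ast,i)$ for $i<m$. For each colour $V$
and pattern $P$ it has a block with labels $(V,P,i)$ for $i<m$, called a
\emph{query block} if $P\notin V$ and a \emph{write block} if $P\in V$. There
is one further label, $\mend$. The edges are as follows.
\begin{itemize}
\item Within a block, position $i$ leads to position $i+1$.
\item The last label of a query block leads to the first label of the waiting
block of its colour.
\item The last label of a waiting block leads to the first label of the same
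block, and to the first label of every write block of its colour.
\item The last label of a write block leads to $\mend$, and so does $\mend$.
\end{itemize}
If $i\in P$, the label $(V,P,i)$ is marked $\mquery$ or $\mwrite$, according to
the kind of its block. No other label is marked. The first labels of query
blocks are called \emph{initial}.

Take a variable $q_a$ for each label $a$. Let $\mathsf{mark}_a$ say that
$\mquery$ and $\mwrite$ each hold exactly if $a$ is so marked. Put
\begin{gather*}
\theta=\bigwedge_a\Big(q_a\to\mathsf{mark}_a\land\dia\mnext\land
\boxdot\bigvee_{a\to b}q_b\land
\Box\big(\mstart\to\bigvee_{b\text{ initial}}q_b\big)\Big),\\
\Phi=(q_\mend\land\Box^*\theta)\to\neg\sharp.
\end{gather*}

\begin{lemma}\label{l:valid}
$\Phi$ is valid.
\end{lemma}

\begin{proof}
Fix a model. A state satisfying $q_a\land\Box^*\theta$ begins an infinite
track. For every such track $s_0,s_1,\dots$ there is a path $a=a_0,a_1,\dots$
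in $H$ such that $s_j$ satisfies $q_{a_j}\land\mathsf{mark}_{a_j}$ for all $j$.

Let $C$ be the set of states that satisfy $\Box^*\theta\land\bigvee_aq_a$ and
begin an infinite track with $\mwrite$ false at $s_0,s_m,s_{2m},\dots$. Every
state satisfying $q_\mend\land\Box^*\theta$ is in $C$. It therefore suffices to
show that the complement $X$ of $C$ is a prefixpoint of $\ga$.

Let $s\in C$, with a track as above. Then $\mwrite$ fails at $s$. So does
$\boxdot^mX$, because $s_m\in C$. Now let $t$ be a successor of $s$ satisfying
$\mstart$. It satisfies $q_a\land\Box^*\theta$ for some $a=(V,P,0)$ with
$P\notin V$. Choose an infinite track $t=t_0,t_1,\dots$ and a corresponding
path in $H$. This path visits at most one write block, and enters it at a
position divisible by $m$. The pattern $P'$ of that block belongs to $V$, so
$P'\neq P$. As the two patterns have the same size, there is an
$i\in P\setminus P'$. If no write block is visited, take any $i\in P$.

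Then $t_i$ satisfies $\mquery$, and $\mwrite$ fails at
$t_i,t_{i+m},t_{i+2m},\dots$. Hence $t_i\in C$, and $t\notin\tau(X)$ by (T).
Thus all three disjuncts of $\ga(X)$ fail at $s$.
\end{proof}

\subsection{A nonstandard semantics}

The \emph{depth} of a formula is the nesting depth of $\dia$ in it; the
connectives $\dia^*$ and $\sharp$ do not count. Fix a number $d$ that is at
least the depth of $\ga$. We build a finite model $\KK$, depending on $d$, with
set of states $K$.

For every colour $V$ and all patterns $P\notin V$ and $P'\in V$, the model has
a \emph{chain} $(V,P,P')$ of states. Their labels follow this path in $H$: the
query block of $(V,P)$, then $2d+1$ rounds of the waiting block of $V$, then
the write block of $(V,P')$, and finally $\mend$. Distinct chains are disjoint.
We write $s+1$ for the state after $s$ in its chain, with $s+1=s$ for the last
state. The \emph{entry} of a chain is its first state with a waiting label.

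There are also three \emph{marker states}, with edges $e_2\to e_1\to e_0$. The
successors of a chain state $s$ are:
\begin{itemize}
\item the state $s+1$, and the first states of all chains;
\item $e_0$ if $s$ is the first state of its chain;
\item $e_1$ if its label is marked $\mwrite$, and $e_2$ if its label is marked
$\mquery$.
\end{itemize}
The variable $q_a$ is true at the chain states labelled $a$. All other
variables are false everywhere.

In $\KK$, the formula $\mathsf h_j$ defines $e_j$, $\mstart$ defines the first
states of chains, and $\mnext$ defines the other chain states. It follows that
$\theta$ is true throughout $\KK$. Note also that every state is reachable from
every chain state.

\begin{definition}
An \emph{extension} is a model $\EE$ that has $\KK$ as a generated submodel.
The \emph{nonstandard truth set} $\|\phi\|^+_\EE$ is defined like the standard
one, except that $\|\sharp\|^+_\EE$ is the least prefixpoint of $\ga$ that
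contains $K$. A formula is \emph{$\KK$-valid} if in every extension its
nonstandard truth set contains all states.
\end{definition}

Nonstandard truth at a state of $K$ does not depend on the extension. We say
that two states of $K$ \emph{agree} on a formula if they give it the same
nonstandard value. Since $\sharp$ holds on all of $K$, the formula $\Phi$ fails
at the last state of each chain. So $\Phi$ is not $\KK$-valid.

\begin{lemma}\label{l:local}
Let $\sigma$ be a substitution, $\rho$ a formula of depth at most $l$, and
$s,t$ chain states. Suppose that for each $j\leq l$ the states $s+j$ and $t+j$
see the same marker states and agree on $\sigma v$ for all variables $v$ of
$\rho$. Then $s$ and $t$ agree on $\sigma\rho$.
\end{lemma}

\begin{proof}
We use induction on $\rho$. All chain states agree on $\sharp$ and on formulas
beginning with $\dia^*$. For $\dia\rho'$, the successors of $s$ and $t$ are the
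same apart from $s+1$ and $t+1$, and these two agree on $\sigma\rho'$ by the
induction hypothesis. The other cases are immediate.
\end{proof}

Call a rule \emph{admissible} if each of its substitution instances with valid
premises has a valid conclusion. The next two subsections prove the following.

\begin{proposition}\label{p:key}
Let $\chi_1,\dots,\chi_r/\chi_0$ be an admissible rule with $k<N/m$ variables.
Let $\sigma$ be a substitution such that all $\sigma\chi_j$ have depth at most
$d$. If $\sigma\chi_1,\dots,\sigma\chi_r$ are $\KK$-valid, then so is
$\sigma\chi_0$.
\end{proposition}

\subsection{Splicing two chains}

Fix a rule and a substitution as in Proposition~\ref{p:key}. The subformulas of
the rule have depth at most $d$, and so do the formulas $\sigma v$ for its
variables $v$.

\begin{lemma}\label{l:collide}
There are a pattern $P$, a chain with query pattern $P$, and a chain with write
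pattern $P$, whose respective entries $o$ and $o'$ agree
\begin{enumerate}
\item on $\sigma\rho$, for every subformula $\rho$ of the rule, and
\item on $\psi[\top/x]$, for every subformula $\psi$ of $\ga$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the entry of a chain of colour $V$, and let $j<m+d$. Since
$m+2d\leq(2d+1)m$, the states $o+j,\dots,o+j+d$ all have waiting labels, and
they see no marker states. Apply Lemma~\ref{l:local} with the identity
substitution. It shows that the value of $\sigma v$ at $o+j$ depends only on
$v$, $V$ and $j\bmod m$. In this way each colour determines a table of $km$
truth values.

We have $km\leq N-1$ and $N\geq3$, so $2^{km}<2^N-2$. Hence two distinct
colours $V,V'$ have the same table. After exchanging them if necessary, pick
$P\in V'\setminus V$. There is a chain of colour $V$ with query pattern $P$,
and a chain of colour $V'$ with write pattern $P$. Let $o$ and $o'$ be their
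entries. For $j\leq d$, the states $o+j$ and $o'+j$ see no marker states and
agree on every $\sigma v$. Both statements now follow from Lemma~\ref{l:local}.
\end{proof}

Enlarge the frame of $\KK$ to a frame $\MM$, with set of states $M$, by adding
copies $c_0,\dots,c_{m-1}$ of the $m$ states that precede $o$ in its chain. Put
$c_i+1=c_{i+1}$ for $i<m-1$, and $c_{m-1}+1=o'$. The $c_i$ count as chain
states, and $c_0$ counts as a first state. As before, each chain state $s$ sees
$s+1$ and all first states, now including $c_0$. Each $c_i$ sees the same
marker states as its original.

Let $f:M\to K$ fix $K$ and send each $c_i$ to its original. Two facts are
immediate from the construction.
\begin{itemize}
\item[(M1)] If $s\neq c_{m-1}$, then $f$ maps the successors of $s$ onto those
of $f(s)$. For $s=c_{m-1}$ the same holds, except that the image contains $o'$
in place of $o$.
\item[(M2)] $f$ maps the states reachable from $s$ onto those reachable from
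$f(s)$.
\end{itemize}

\begin{lemma}\label{l:fire}
In the standard semantics, $\sharp$ is true throughout $\MM$.
\end{lemma}

\begin{proof}
Let $X$ be a prefixpoint of $\ga$ in $\MM$. Marker states have no successor
satisfying $\mnext$, so they belong to $X$. The only such successor of a chain
state $s$ is $s+1$, so $s+m\in X$ implies $s\in X$. For $i\in P$, the state
$c_i+(2d+2)m$ satisfies $\mwrite$. Hence $c_i\in X$ for all $i\in P$, and these
are exactly the $c_i$ that satisfy $\mquery$. By (T), $c_0\in\tau(X)$. Since
$c_0$ satisfies $\mstart$ and is seen by every chain state, $X=M$.
\end{proof}

\subsection{From the spliced frame to a substitution}

Our rule is only assumed to be admissible, so we cannot simply apply it in
$\MM$. We have to find an instance whose premises hold in all models.

Take variables $r_s$, $s\in M$, that occur in no $\sigma\chi_j$. Let $\delta$
say that exactly one $r_s$ holds and that
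\[
\bigwedge_{s\in M}\Big(r_s\to\bigwedge_{s\to t}\dia r_t\land
\Box\bigvee_{s\to t}r_t\Big),
\]
where $s\to t$ refers to the edges of $\MM$. Put $\Delta=\Box^*\delta$.

Let $\bS$ be any model, and let $U$ be the truth set of $\Delta$ in $\bS$. Then
$U$ is closed under successors. Let $g:U\to M$ send a state to the $s$ for
which it satisfies $r_s$. This is a bounded morphism of frames. By
Lemma~\ref{l:fire} and bisimulation invariance,
\begin{equation}\label{eq:U}
U\subseteq\|\sharp\|_\bS.
\end{equation}

We form an extension $\bS'$ by replacing $U$ with a disjoint copy of $\KK$. Put
$h(w)=f(g(w))$ for $w\in U$, and $h(w)=w$ for $w\notin U$. In $\bS'$, a state
$w\notin U$ keeps its valuation, and its successors are the $h$-images of its
successors in $\bS$.

\begin{lemma}\label{l:collapse}
Let $X$ be a set of states of $\bS'$.
\begin{enumerate}
\item The sets $\dia h^{-1}X$ and $h^{-1}\dia X$ coincide outside $U$. They are
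equal if $X$ contains both or neither of $o$ and $o'$.
\item $\dia^*h^{-1}X=h^{-1}\dia^*X$.
\item $\|\sharp\|_\bS=h^{-1}\|\sharp\|^+_{\bS'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside $U$, part 1 holds by the definition of $\bS'$. On $U$ it follows from
(M1), since $g$ is a bounded morphism.

For part 2 we show that $h$ maps the states reachable from $w$ onto those
reachable from $h(w)$. For $w\in U$ this follows from (M2). For $w\notin U$,
paths from $w$ in the two models correspond until they enter $U$ and $K$
respectively, and from there on the first case applies.

For part 3 let $X\supseteq K$. For each subformula $\psi$ of $\ga$, the set
$\psi(X)$ coincides on $K$ with the truth set of $\psi[\top/x]$. By
Lemma~\ref{l:collide}(2), it contains both or neither of $o$ and $o'$. So
part~1 and an induction on $\psi$ give $\ga(h^{-1}X)=h^{-1}\ga(X)$.

The map $X\mapsto h^{-1}X$ is an order isomorphism from the supersets of $K$ in
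$\bS'$ to the supersets of $U$ in $\bS$. For such sets, being a prefixpoint
needs checking only outside $K$ and $U$, where $h$ is the identity. Hence $X$
is a prefixpoint iff $h^{-1}X$ is one. So $h^{-1}\|\sharp\|^+_{\bS'}$ is the
least prefixpoint containing $U$, which by \eqref{eq:U} is $\|\sharp\|_\bS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
We first translate the nonstandard semantics into the standard one. Write a
formula as $\psi=O(\psi_1,\dots,\psi_l)$, where $O$ is its main connective;
variables and constants are the case $l=0$. Define
\[
\psi^\circ=\Big(\Delta\land\bigvee\{r_s\mid f(s)\in\|\psi\|^+_\KK\}\Big)\lor
\Big(\neg\Delta\land O(\psi_1^\circ,\dots,\psi_l^\circ)\Big).
\]
For every model $\bS$ we have
\begin{equation}\label{eq:trans}
\|\psi^\circ\|_\bS=h^{-1}\|\psi\|^+_{\bS'}.
\end{equation}
This is proved by induction on $\psi$. On $U$ it holds by the choice of the
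first disjunct. Outside $U$ it follows from the induction hypothesis and
Lemma~\ref{l:collapse}.

Now let $\sigma^\circ$ be the substitution $v\mapsto(\sigma v)^\circ$. We claim
that, for every model $\bS$ and every subformula $\rho$ of the rule,
\begin{equation}\label{eq:inst}
\|\sigma^\circ\rho\|_\bS=h^{-1}\|\sigma\rho\|^+_{\bS'}.
\end{equation}
For variables this is \eqref{eq:trans}, and the Boolean cases are clear. The
cases of $\dia^*$ and $\sharp$ are parts 2 and 3 of Lemma~\ref{l:collapse}. For
$\rho=\dia\rho'$, the states $o$ and $o'$ agree on $\sigma\rho'$ by
Lemma~\ref{l:collide}(1), so part 1 of Lemma~\ref{l:collapse} applies. This
proves the claim.

Since $\sigma\chi_1,\dots,\sigma\chi_r$ are $\KK$-valid, \eqref{eq:inst} shows
that $\sigma^\circ\chi_1,\dots,\sigma^\circ\chi_r$ are valid. By admissibility,
$\sigma^\circ\chi_0$ is valid.

Finally, let $\EE$ be any extension. Form $\bS$ by enlarging its generated
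subframe $\KK$ to $\MM$, with states outside $K$ keeping their successors. Make
each $r_s$ true at $s$ only, and keep the values of the other variables on the
old states. Then $U=M$, the map $h$ is surjective, and $\bS'$ is $\EE$ up to
the values of the $r_s$. These variables do not occur in $\sigma\chi_0$. So
\eqref{eq:inst}, for $\rho=\chi_0$, shows that $\|\sigma\chi_0\|^+_\EE$
contains every state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lb}]
Suppose that all axioms and rules of some axiomatization have fewer than $N/m$
variables. They are admissible, because the theorems of the calculus are
exactly the valid formulas. By Lemma~\ref{l:valid} there is a derivation of
$\Phi$. Choose $d$ at least as large as the depth of $\ga$ and of every formula
in this derivation, and build $\KK$ for this $d$. By Proposition~\ref{p:key}
and induction, every formula of the derivation is $\KK$-valid. But $\Phi$ is
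not $\KK$-valid, a contradiction.
\end{proof}

\end{document}
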